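# A Lower Bound for Label-Invariant Newton Methods on Fixed-Support Doubly Entropic Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of Newton iterations needed for fixed-support Wasserstein barycenters with costs in $[0,1]$, inner regularization $\eta$ and outer regularization $\tau\le\eta$. Pan et al. bound the phase preceding quadratic convergence by a quantity exponential in $1/\eta$. We consider deterministic oracle methods that run in exact arithmetic and do not depend on the order in which the points are listed. When $\eta\log(1/\tau)$ is below a constant, we construct three measures of size polynomial in $1/\tau$, with squared Euclidean cost, on which every such second-order method needs
$$\Omega\left(\frac{\min\{\log(1/\varepsilon),\,1/\eta\}}{\tau\log(1/\tau)}\right)$$
oracle calls to reach accuracy $\varepsilon\le\tau^4$. The bound covers the exact and sparse Newton methods of Pan et al., counting warm-start steps, and extends to any fixed derivative order $p$ with $p+2$ measures. If no mass or weight is exponentially small, a box-constrained Newton method matches it up to the factor $\log(1/\tau)$ and an additive $\log\log(1/\varepsilon)$. Within this class, the optimal worst-case length of the phase preceding quadratic convergence is therefore $1/(\eta\tau)$, up to one logarithm.

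## 1 Introduction

A Wasserstein barycenter is an average of probability measures with respect to transport cost. It was introduced by Agueh and Carlier [2] and is used in statistics, imaging and machine learning [16]. We consider the doubly entropic version [9] on a fixed support:
$$\min_{v\in\Delta_n}\ \sum_{k=1}^K w_k\,\mathrm{OT}_{k,\eta}(v,\mu_k)+\tau\,\mathrm{KL}(v,\pi).\tag{1}$$
Here $\mathrm{OT}_{k,\eta}(v,\mu_k)$ is the minimum of $\langle C_k,\Pi\rangle+\eta\,\mathrm{KL}(\Pi,v\mu_k^\top)$ over couplings $\Pi$ of $v$ and $\mu_k$. The vectors $\mu_k\in\Delta_m$, $w\in\Delta_K$ and $\pi\in\Delta_n$ have positive entries. Throughout, $C_k\in[0,1]^{n\times m}$ and $0<\tau\le\eta\le1/2$. This includes the classical choice $\tau=\eta$ [5] and the debiased choice $\tau=\eta/2$ [9].

Damped Sinkhorn iterations solve the dual of (1) at rate $O(1/(\tau t))$ [10]. For high accuracy, Pan et al. [15] proposed a Newton method, NWB, and a variant with a sparsified Hessian, SNWB. Both eventually converge quadratically. For $m=n$, comparable weights and $\tau$ of order $\eta$, their Proposition 5.4 bounds the preceding *damped phase* by
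$$O\big((K^3/\eta+n\eta/K)\exp(\Delta/\eta)\big)$$
iterations, where $\Delta$ depends on the problem. We ask how far such a bound can be lowered by better analysis, line searches, acceleration, continuation in $\eta$, or higher derivatives.

Existing lower bounds do not answer this question. Those for second-order oracles [4] and ball oracles [1, 8] use convex functions that are not barycenter duals, and the ball-oracle bounds have no factor $\log(1/\varepsilon)$. Wang [17] identifies the time scale $1/\eta$ for Sinkhorn's algorithm on a fixed transport problem. Franks and Reichenbach [12] obstruct trust-region methods for three-way array scaling by placing all good solutions exponentially far away. For (1), the dual solution has oscillation at most one, so distance alone accounts for only $O(1/\tau)$ steps of length $\tau$.

In this paper, we construct a chain of about $1/(\eta\tau\log(1/\tau))$ levels that a method can traverse only one level per call. The outline is that of zero-chain lower bounds [7], with symmetry in place of zero coordinates. The connection between levels adapts the parity idea of Cai, Fürer and Immerman [6]. Symmetries that are visible only to low-order statistics also appear in the reduction of linear programs by colour refinement [13]. The main difficulty here is to make each connection lose only a fraction $O(\tau)$ of the mass imbalance it carries, while the dual potentials stay bounded.

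**Contributions.**

- **Lower bound.** For small $\eta\log(1/\tau)$ and each fixed $K\ge3$, one instance forces every label-invariant method of order $\max\{2,K-2\}$ to have error at least $\tau^3\exp(-O(t\tau\log(1/\tau)))$ after $t$ calls. This persists for $\Omega(1/(\eta\tau\log(1/\tau)))$ calls (Theorem 5.2).
- **Consequence for NWB and SNWB.** On this instance, with $\tau=\eta$ or $\eta/2$, a damped Sinkhorn warm start and the damped phase together take $\Omega(\eta^{-2}/\log(1/\eta))$ iterations (Corollary 5.3).
- **Nearly matching upper bound.** The box-constrained Newton method of [3, 11, 14], adapted to (1), converges quadratically after $O(1/(\eta\tau))$ iterations whenever $w_{\min}\mu_{\min}\tau\ge e^{-1/\eta}$ (Theorem 5.4). This part follows known techniques. All proofs are in Appendix B.

**Notation.** We write $[q]=\{1,\dots,q\}$, $\Delta_n$ for the probability simplex, and $\|\cdot\|$ for the Euclidean norm. The smallest weight and input mass are $w_{\min}$ and $\mu_{\min}$. The $n$ support locations are called *points*, and the $mK$ input locations are called *atoms*. For a block vector $d=(d_1,\dots,d_K)\in\mathbb R^{mK}$, set
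$$|d|=\tfrac12\max_k\big(\max_j[d_k]_j-\min_j[d_k]_j\big).$$
Constants in the lower bound may depend on $K$.

## 2 Background

Section 2.1 recalls the dual problem and the algorithms of [15]. Section 2.2 defines the class of methods.

### 2.1 The Dual Problem

For $\beta\in\mathbb R^{mK}$, define
$$[\alpha_k]_i=-\eta\log\sum_j[\mu_k]_j\,e^{([\beta_k]_j-[C_k]_{ij})/\eta},\qquad [P_k]_{ij}=[\mu_k]_j\,e^{([\alpha_k]_i+[\beta_k]_j-[C_k]_{ij})/\eta},$$
$$\Phi=\sum_kw_k\alpha_k,\qquad Z=\sum_i\pi_ie^{-\Phi_i/\tau},\qquad v_i(\beta)=\pi_ie^{-\Phi_i/\tau}/Z.$$
The dual objective is $\mathcal L(\beta)=\tau\log Z-\sum_kw_k\langle\beta_k,\mu_k\rangle$.

By [15], $\mathcal L$ is convex and unchanged by adding a constant to a block. It has a unique minimizer $\beta^\star$ with zero block sums, and $v^\star=v(\beta^\star)$ solves (1). The gradient has blocks $g_k=w_k(P_k^\top v-\mu_k)$, and the Hessian satisfies
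$$d^\top Hd=\underbrace{\frac1\eta\sum_{k,i}w_kv_i\operatorname{Var}_{[P_k]_{i\cdot}}(d_k)}_{V_\eta}+\underbrace{\frac1\tau\operatorname{Var}_v\Big(\sum_kw_kP_kd_k\Big)}_{V_\tau}.\tag{2}$$
Write $\mathcal L^\star=\mathcal L(\beta^\star)$. Pinsker's inequality and [10, Lemma 1] give
$$\tfrac\tau2\|v(\beta)-v^\star\|_1^2\le\tau\,\mathrm{KL}(v^\star,v(\beta))\le\mathcal L(\beta)-\mathcal L^\star.\tag{3}$$

The damped Sinkhorn step is $\beta_k\leftarrow\beta_k-\tau\log(P_k^\top v/\mu_k)$, applied entrywise to all blocks. It never increases $\mathcal L$ [10, Proposition 1]. For $\tau=\eta$ it is the iterative Bregman projection step [5].

After a warm start, NWB moves along $-(H+\|g\|I)^{-1}g$ with Armijo backtracking from step size one. SNWB replaces $H$ by $H_\rho$, where $\rho=C_\rho\|g\|$. To form $H_\rho$, it deletes the entries of $P_k$ below $\rho$, renormalizes the rows, and substitutes the result into (2). One row $i^\star\in\arg\max_iv_i$ is exempt from deletion.

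### 2.2 Label-Invariant Methods

A *method of order $p\ge2$* knows $w,\mu_1,\dots,\mu_K,\pi,\eta,\tau$ and accesses the costs through an oracle. A *call* specifies $\beta,d\in\mathbb R^{mK}$, vectors $x_1,\dots,x_K\in\mathbb R^n$, and any parameters $\eta',\tau'>0$. For these parameters, the oracle returns the following at $\beta$:

1. the full tensors $\nabla\mathcal L,\dots,\nabla^p\mathcal L$;
2. the vectors $v$, $\alpha_k$, $P_kd_k$ and $P_k^\top x_k$;
3. if $v$ has a unique largest entry, the matrices $H_\rho$ for all $\rho$ for which they are defined.

Between calls, the method may perform any exact computation. It may also request finitely many values of $\mathcal L$, for any parameters, free of charge. After $t$ calls it produces an estimate $\hat v^t\in\mathbb R^n$.

A *relabeling* permutes the points and permutes the atoms within each input measure.

**Definition 2.1.** A method is *label-invariant* if it is deterministic and relabeling an instance relabels its queries and estimates in the same way.

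Linear combinations, entrywise operations, norms, linear solves and line searches all respect relabeling. The class thus contains Sinkhorn iterations, accelerated gradient methods, BFGS, Newton–CG, cubic regularization and continuation in $(\eta,\tau)$, with their usual zero and identity initializations. Step lengths are unrestricted, and descent is not required.

## 3 The Hard Instance

We describe the combinatorial structure in Section 3.1 and choose masses and costs in Section 3.2. Fix $K\ge3$, take $w$ and $\pi$ uniform, and assume
$$\eta\log(1/\tau)\le c_K,\tag{4}$$
where $c_K>0$ is sufficiently small. Set
$$q=\lceil1/\tau\rceil,\qquad L=\Big\lfloor\frac1{56K^2\tau\log q}\Big\rfloor,\qquad N=L\Big\lfloor\frac1{20K\eta}\Big\rfloor.\tag{5}$$
Decreasing $c_K$ makes $q$, $L$ and $N/L$ as large as needed.

### 3.1 Bundles and Links

Each input measure has one *ground atom*. Its other atoms are grouped into *cells* of $q$ atoms, labeled by $[q]$. The atom with label $1$ is *marked*. At each level $s=0,\dots,N$, every measure has two cells:

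| Cell | Measure |
|---|---|
| $A_s,\ E_s$ | $1$ |
| $F_s$ | $2$ |
| $B_s^k$, for $2\le k\le K-1$ | $k$ |
| $G_s$ | $K$ |
| $W_s^k$, for $3\le k\le K$ | $k$ |

The cells $W_s^k$ only equalize the sizes, so that $m=2q(N+1)+1$.

Each point $i$ *selects* one atom $j_k(i)$ from each measure $k$. There are three kinds of points.

**The anchor** is a single point that selects all the ground atoms.

**A bundle** on a set of cells from distinct measures consists of $q$ points. Its $j$-th point selects atom $j$ of each of these cells, and the ground atom of every other measure. Let $\kappa_s=2$ if $s\equiv L-1\pmod L$, and $\kappa_s=1$ otherwise. Level $s$ has $K+2$ bundles, on
$$\{G_s,E_s\},\quad\{E_s,F_s\},\quad\{F_s,A_s\},\quad\{A_s,B_s^k\}\ (2\le k\le K-1),\quad\{W_s^3,\dots,W_s^K\}.\tag{6}$$
When $\kappa_s=2$, the third bundle is on $\{F_s,A_s,G_s\}$ instead.

**The link** $\Lambda_s$, for $1\le s\le N$, has one point for each tuple $(c,U,j,l_2,\dots,l_{K-1})$. Here $c,j,l_k\in[q]$ and $U\subseteq\{2,\dots,K-1\}$, with $|U|$ even if $c=1$ and odd otherwise. This point selects atom $c$ of $G_s$ and atom $j$ of $A_{s-1}$. In $B^k_{s-1}$ it selects atom $j$ if $k\in U$, and atom $l_k$ otherwise. Thus $|\Lambda_s|=2^{K-3}q^K$.

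For $K=3$, the link contains each label triple $(j,l,1)$ once and each triple $(j,j,c)$ with $c\ne1$ exactly $q$ times. No two-way marginal of this list distinguishes the marked atom of $G_s$.

### 3.2 Masses and Costs

We prescribe an approximate solution and derive the instance from it. Given positive weights $\omega_i$ on points and multipliers $z_a$ on atoms, define
$$S=\sum_i\omega_i\prod_kz_{j_k(i)},\qquad\bar v_i=\frac{\omega_i}S\prod_kz_{j_k(i)},\qquad[\mu_k]_j=\sum_{i:\,j_k(i)=j}\bar v_i.\tag{7}$$

**Proposition 3.1.** *Under (4), $\omega$ and $z$ can be chosen so that the following hold.*

*(a) The weight $\omega$ is constant on each bundle and each link. The input masses are constant on each cell other than $G_0$ and $A_N$.*

*(b) Only marked atoms can have $z_a\ne1$, and $|\log z_a|\le7L\log q$.*

*(c) At each level $s$, some bundle contains two points whose $\bar v$-masses differ by at least $2\tau^34^{-(s-1)/L}$.*

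*(d) We have $\mu_{\min}\ge\max\{\tau^3,1/(202Km)\}$ and $\tau|\log\omega_i|\le1/8$.*

*(e) The anchor has $\bar v$-mass at least $0.99$, and $\sum_i\omega_i\le1.01S$. The marked atoms of each measure have total mass at most $\tau/50$.*

With $\delta=1/(2K)$, set
$$h_i=\frac12-\tau\log\omega_i+\frac\eta K\sum_k\log[\mu_k]_{j_k(i)},\qquad[C_k]_{ij}=h_i+\delta\,\mathbf 1_{\{j\ne j_k(i)\}}.\tag{8}$$
By (d) and (4), $h_i\in[1/4,3/4]$, so the costs lie in $[0,1]$.

These costs are squared Euclidean distances. Take orthonormal vectors $\mathbf e_a$ and $\mathbf e_i'$. Place atom $a$ at $\mathbf e_a/2$ and point $i$ at
$$\frac1{2K}\sum_k\mathbf e_{j_k(i)}+\Big(h_i-\frac14+\frac1{4K}\Big)^{1/2}\mathbf e_i'.$$
Expanding the squared distance gives (8).

The next result locates the true barycenter. Its second part controls the exempt row of SNWB.

**Proposition 3.2.** *For this instance, $\|v^\star-\bar v\|_1\le\tau^34^{-N/L}$. Moreover, whenever $\mathcal L(\beta)\le\mathcal L(0)$, the anchor has $v(\beta)$-mass greater than $1/2$.*

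The two regularization parameters have different roles in the construction. Each link consumes $O(\tau\log q)$ of the potential on the marked atoms. Every $L$ levels, a three-cell bundle doubles this potential and halves the mass imbalance. The chain can continue until the imbalance approaches the mass $e^{-\Theta(1/\eta)}$ that the inner entropy sends to unselected atoms. This allows order $L/\eta$ levels.

## 4 The Box-Constrained Newton Method

We now give the method that nearly attains the lower bound. Section 4.1 establishes the required property of the Hessian, and Section 4.2 states the algorithm.

### 4.1 Stability of the Hessian

**Proposition 4.1.** *For every instance and all $\beta,u\in\mathbb R^{mK}$,*
$$e^{-5|u|/\tau}H(\beta)\preceq H(\beta+u)\preceq e^{5|u|/\tau}H(\beta),\qquad\|v(\beta+u)-v(\beta)\|_1\le2|u|/\tau.$$
*Moreover, $|\beta^\star|\le1/2$.*

The first estimate is the local stability used in [11, 14]. Its constant is independent of $K$, $m$, $n$ and the masses.

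### 4.2 The Algorithm

**Algorithm 1** (box-constrained Newton). Set $\beta^0=0$. For $t=0,1,\dots$:

1. Obtain $g$ and $H$ at $\beta^t$.
2. Let $d^t$ minimize $g^\top d+\frac12d^\top Hd$ over vectors with zero block sums, $|d|\le\tau/10$ and $|\beta^t+d|\le1/2$.
3. Set $\beta^{t+1}=\beta^t+d^t$.

By (2), Step 2 is a strictly convex quadratic program. Its solution is unique, so the method is label-invariant. It makes one call per iteration.

## 5 Theoretical Analysis

We first show that symmetry is lost one level at a time. For $1\le s\le N-1$, let $\Gamma_s$ be the group generated by two kinds of relabelings:

- any permutation of the points of $\Lambda_s$;
- a permutation of $[q]$, applied simultaneously to the atoms and bundle points of level $s$ and to the indices $j,l_2,\dots,l_{K-1}$ in $\Lambda_{s+1}$.

These relabelings fix the masses but need not fix the costs.

**Lemma 5.1.** *Let $p=\max\{2,K-2\}$ and $2\le s\le N-1$. On the instance of Section 3, if the query of an order-$p$ call is fixed by $\Gamma_{s-1}$ and $\Gamma_s$, then its answer is fixed by $\Gamma_s$.*

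An estimate fixed by $\Gamma_s$ is constant on the bundles of level $s$, whereas the barycenter is not. This yields the main result.

**Theorem 5.2.** *Fix $K\ge3$, and let $0<\tau\le\eta\le1/2$ satisfy (4). The instance of Section 3 has squared Euclidean costs in $[0,1]$, uniform $w$ and $\pi$, sizes $m=O(\tau^{-3})$ and $n=O(\tau^{-K-2})$, and $\mu_{\min}=\Omega(1/m)$. On it, every label-invariant method of order $\max\{2,K-2\}$ satisfies*
$$\|\hat v^t-v^\star\|_1\ge\tau^3\,4^{-t/L}\qquad(0\le t\le N-2),\tag{9}$$
*where $L=\Theta(1/(\tau\log(1/\tau)))$ and $N=\Theta(1/(\eta\tau\log(1/\tau)))$. In particular:*

*(i) Reaching error $\varepsilon\le\tau^4$ takes $\Omega\big(\min\{\log(1/\varepsilon),1/\eta\}/(\tau\log(1/\tau))\big)$ calls.*

*(ii) If $\|\hat v^{T+\ell}-v^\star\|_1\le2^{-\ell}$ for all $\ell\ge0$, then $T\ge N/2$.*

By (ii), even convergence at rate $1/2$ cannot begin early. The same holds for the dual distance used in [15].

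**Corollary 5.3.** *Run NWB or SNWB in exact arithmetic on this instance, after $t_0\ge0$ damped Sinkhorn steps from $\beta=0$. Allow any Armijo parameters and any $C_\rho$ for which the iteration is defined. Number all iterates consecutively, including the warm start. Then (9) holds with $\hat v^t=v(\beta^t)$. If $T\ge t_0$ and*
$$\|\beta^{t+1}-\beta^\star\|\le\tfrac12\|\beta^t-\beta^\star\|\qquad\text{for all }t\ge T,$$
*then $T\ge N/2$.*

Finally, we bound the number of iterations from above.

**Theorem 5.4.** *Consider any instance with costs in $[0,1]$ and $0<\tau\le\eta\le1/2$. For Algorithm 1, put $\mathrm{gap}_t=\mathcal L(\beta^t)-\mathcal L^\star$, and let*
$$\lambda=w_{\min}\mu_{\min}e^{-2/\eta},\qquad T_0=\Big\lceil\frac{60}\tau\log\frac{400}{\lambda\tau^2}\Big\rceil.$$
*Then $\mathrm{gap}_t\le e^{-\tau t/60}$ for all $t$. For $t\ge T_0$,*
$$\mathrm{gap}_{t+1}\le\frac{200}{\lambda\tau^2}\,\mathrm{gap}_t^2\le\frac12\,\mathrm{gap}_t.$$
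*Consequently, $\|v(\beta^{T_0+\ell})-v^\star\|_1\le2^{-2^{\ell-1}}$ for all $\ell\ge0$.*

Suppose $w_{\min}\mu_{\min}\tau\ge e^{-1/\eta}$, as holds for the hard instance. Then $T_0=O(1/(\eta\tau))$. By (3), Algorithm 1 reaches accuracy $\varepsilon\le\tau^4$ within
$$O\Big(\frac1\tau\min\Big\{\log\frac1\varepsilon,\frac1\eta\Big\}+\log\log\frac1\varepsilon\Big)$$
calls, with an absolute constant.

## 6 Conclusion

For label-invariant second-order methods, in the regime above, the optimal worst-case damped phase has length $1/(\eta\tau)$ up to a factor $\log(1/\tau)$. When $\tau$ is proportional to $\eta$, a box constraint achieves $O(\eta^{-2})$ in place of the exponential bound of [15]. No method in the class has a dimension-free bound with a smaller exponent. Derivatives of any fixed higher order do not lower the exponent once there are enough input measures. Appendix A discusses the scope of these statements.

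## References

[1] D. Adil, B. Bullins, A. Jambulapati, A. Sidford. Convex optimization with $p$-norm oracles. arXiv:2410.24158, 2024.

[2] M. Agueh, G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 2011.

[3] Z. Allen-Zhu, Y. Li, R. Oliveira, A. Wigderson. Much faster algorithms for matrix scaling. *FOCS*, 2017.

[4] Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.*, 2019.

[5] J.-D. Benamou, G. Carlier, M. Cuturi, L. Nenna, G. Peyré. Iterative Bregman projections for regularized transportation problems. *SIAM J. Sci. Comput.*, 2015.

[6] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

[7] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[8] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

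[9] L. Chizat. Doubly regularized entropic Wasserstein barycenters. arXiv:2303.11844, 2023.

[10] L. Chizat, T. Vaškevičius. Computational guarantees for doubly entropic Wasserstein barycenters via damped Sinkhorn iterations. arXiv:2307.13370, 2023.

[11] M. B. Cohen, A. Mądry, D. Tsipras, A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. *FOCS*, 2017.

[12] C. Franks, P. Reichenbach. Barriers for recent methods in geodesic optimization. arXiv:2102.06652, 2021.

[13] M. Grohe, K. Kersting, M. Mladenov, E. Selman. Dimension reduction via colour refinement. arXiv:1307.5697, 2013.

[14] S. P. Karimireddy, S. U. Stich, M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.

[15] J. Pan, S. Dai, L. Yang, Y. Wang, J. Li, M. Yan. Newton method for fixed-support doubly entropic Wasserstein barycenter. arXiv:2607.29109, 2026.

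[16] G. Peyré, M. Cuturi. Computational optimal transport. *Found. Trends Mach. Learn.*, 2019.

[17] G. Wang. Effective dynamics of the Sinkhorn algorithm in the regime of low entropy regularization. arXiv:2607.00665, 2026.

## A Limitations

The lower bound relies on exact symmetry. It does not cover randomized methods, tie-breaking by index, rounding errors, or access to the costs beyond the oracle of Section 2.2. The size and ambient dimension of the instance grow polynomially in $1/\tau$, so faster rates remain possible for small or low-dimensional problems.

The upper bound counts iterations of Algorithm 1. It does not bound the cost of its quadratic programs or the iterations of NWB and SNWB. We do not close the factor $\log(1/\tau)$, and the lower bound does not treat $K=2$ or $\tau>\eta$.

## B Proofs of Theoretical Results

In Sections B.1–B.5 we assume (4) and write $r=K-2$. Since $(\log4)/20<1/14$, the choice (5) gives
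$$4^{-N/L}\ge e^{-1/(14K\eta)}.\tag{10}$$

### B.1 Proof of Proposition 3.1

Until Step 5, the *mass* of point $i$ means $\omega_i\prod_kz_{j_k(i)}$. The mass of an atom is the total mass of the points selecting it.

Give every bundle point weight $1$ and the anchor weight $\omega_0=100(K+3)q(N+1)$. All points of a link will have equal weight. Set $z_a=1$ on unmarked atoms, and write $z(Y)$ for the multiplier of the marked atom of a cell $Y$.

Permuting the labels $2,\dots,q$ of one level preserves this structure, so the unmarked atoms of a cell have equal mass. The *excess* of a cell is the mass of its marked atom minus that common mass. We must make all excesses zero, except at $G_0$ and $A_N$.

**Step 1: Bundles.** Let $\nu_s=2L-1-(s\bmod L)$. Then
$$L\le\nu_s\le\kappa_s\nu_s\le2L,\qquad\nu_{s+1}=\kappa_s\nu_s-1.$$
Set $z(G_s)=q^{-3\nu_s}$ and $z(W_s^k)=1$. Starting from $f_0=1/2$, we will choose $f_s\in(0,1/2]$ and $\theta_s\in[1/2,3/2]$ recursively, with $\theta_N=1$. Put
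$$z(E_s)=(1-f_s)q^{3\nu_s},\qquad z(F_s)=\frac{1+f_s}{1-f_s}\,q^{-3\nu_s},$$
$$z(A_s)=\frac{(1-f_s)^2}{1+f_s}\,q^{3\kappa_s\nu_s},\qquad z(B_s^k)=\frac{\theta_s}{z(A_s)}.$$
These values satisfy (b).

In the five kinds of bundles in (6), the first point has mass
$$1-f_s,\qquad1+f_s,\qquad1-f_s,\qquad\theta_s,\qquad1,$$
respectively. All other bundle points have mass $1$. Hence $E_s$, $F_s$ and $W_s^k$ have excess zero. The bundles contribute
$$-\kappa_sf_s\ \text{ at }G_s,\qquad-f_s+r(\theta_s-1)\ \text{ at }A_s,\qquad\theta_s-1\ \text{ at }B_s^k.\tag{11}$$

**Step 2: One link.** Suppose $f_s$ is known and $s<N$. Treat $\theta=\theta_s\in[1/2,3/2]$ as a variable, and temporarily give each point of $\Lambda_{s+1}$ weight $1/|\Lambda_{s+1}|$.

Call a point *dominant* if it selects the marked atom of $A_s$ and no marked atom of any $B_s^k$. This happens exactly when $j=1$, $U=\varnothing$ and all $l_k\ne1$. By the parity rule, it forces $c=1$. The dominant points therefore have total mass
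$$D=z(A_s)\,z(G_{s+1})\,q^{-2}\,2^{1-r}(1-1/q)^r.$$
Since $z(A_s)z(G_{s+1})\in[q^3/6,q^3]$, we have $2^{-r}q/6\le D\le q$.

For every other point, the product of multipliers is at most $3/2$. Indeed, $z(G_{s+1})\le1$, $z(B_s^k)\le1$ and $z(A_s)z(B_s^k)=\theta$. Each atom of the cells involved is selected by exactly a fraction $1/q$ of the link. The nondominant points thus contribute at most $3/(2q)$ to any atom.

Let $X_A$, $X_G$ and $X_B$ be the contributions of the link to the excesses of $A_s$, $G_{s+1}$ and $B_s^k$. The last is independent of $k$ by symmetry. They are continuous in $\theta$, and, uniformly in $\theta$ and $s$,
$$X_A=D+O(1/q),\qquad X_G=D+O(1/q),\qquad X_B=-\frac D{q-1}+O(1/q).$$
Put $X=X_A-rX_B$. Because $D=\Theta(q)$,
$$X=D\big(1+r/q+O(q^{-2})\big),\qquad X_G/X=1-r/q+O(q^{-2}).$$
For large $q$ it follows that
$$D\le X\le2q,\qquad1-K/q\le X_G/X\le1,\qquad|X_B|/X\le1/2.\tag{12}$$

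**Step 3: Balancing.** By (12), the function $\theta\mapsto\theta-1+f_sX_B/X$ is negative at $1/2$ and positive at $3/2$. Let $\theta_s$ be a zero. At this value, set
$$u_s=f_s/X,\qquad f_{s+1}=u_sX_G/\kappa_{s+1},$$
and give each point of the link its final weight $u_s/|\Lambda_{s+1}|$. By (11), the total excesses of $B_s^k$, $A_s$ and $G_{s+1}$ are
$$\theta_s-1+u_sX_B=0,\qquad-f_s+u_s(X_A-rX_B)=0,\qquad-\kappa_{s+1}f_{s+1}+u_sX_G=0.$$
Also $0<f_{s+1}\le f_s$, so the recursion continues. This proves (a).

**Step 4: Decay of the imbalance.** Exactly $\lfloor(s+1)/L\rfloor$ of $\kappa_1,\dots,\kappa_s$ equal $2$. Moreover, $(1-K/q)^L\ge1-KL/q\ge1/2$. Therefore (12) gives
$$f_s\ge\tfrac12(1-K/q)^s\,2^{-(s+1)/L}\ge\tfrac12\,4^{-(s+1)/L}.\tag{13}$$

**Step 5: Normalization.** The link $\Lambda_{s+1}$ has total weight $u_s\le1$ and total mass at most $u_s(D+3/2)\le1$. A bundle has weight $q$ and mass at most $q+1/2$. Outside the anchor, both the total weight and the total mass are thus at most $(K+3)q(N+1)=\omega_0/100$. Hence $\omega_0\le S\le1.01\omega_0$, which gives the first two claims of (e).

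The points that select a marked atom have total mass at most $2(K+3)(N+1)$. After division by $S$, this is at most $1/(50q)\le\tau/50$. This completes (e).

Next, $S\le101Km$. Also $S=O(qN)=O(\tau^{-3}/\log q)$, so $S\le\tau^{-3}/16$. The first two points of the bundle on $\{E_s,F_s\}$ differ in $\bar v$-mass by
$$f_s/S\ge8\tau^34^{-(s+1)/L}\ge2\tau^34^{-(s-1)/L},$$
where we used $L\ge2$. This proves (c).

Every atom is selected by a point of mass at least $1/2$, so $\mu_{\min}\ge1/(2S)$. Finally, (12) and (13) give
$$4^{-N/L}\,2^{1-K}q^{-K-1}\le\omega_i\le\tau^{-3}.$$
By (10) and $\tau\le\eta$, we obtain $\tau|\log\omega_i|\le1/(14K)+O(\tau\log q)\le1/8$. This proves (d). ∎

### B.2 Proof of Proposition 3.2

**Step 1: A comparison objective.** In the sum defining $[\alpha_k]_i$, keep only the term $j=j_k(i)$. Denote the resulting quantities by $\alpha_k^0$, $\Phi^0$ and $\mathcal L_0$. By (8),
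$$\Phi_i^0=\frac12-\tau\log\omega_i-\frac1K\sum_k[\beta_k]_{j_k(i)}.$$
Thus, up to an additive constant,
$$\mathcal L_0(\beta)=\tau\log\sum_i\omega_i\prod_ke^{[\beta_k]_{j_k(i)}/(K\tau)}-\frac1K\sum_k\langle\beta_k,\mu_k\rangle.$$
This function is convex. By (7), its gradient vanishes at $\bar\beta=K\tau\log z$, so $\bar\beta$ minimizes it. Proposition 3.1(b) and (5) give $\|\bar\beta\|_\infty\le1/(8K)=\delta/4$.

**Step 2: The omitted terms.** Dropping terms increases $\alpha_k$, so $\mathcal L\ge\mathcal L_0$ everywhere. Put $\xi=e^{-1/(5K\eta)}$. If $\|\beta\|_\infty\le\delta/4$, then by (4),
$$0\le[\alpha_k^0-\alpha_k]_i\le\eta\,\frac{e^{-\delta/(2\eta)}}{\mu_{\min}}\le\tau^{-3}e^{-1/(4K\eta)}\le\tau\xi.$$
Hence $\mathcal L(\beta)\le\mathcal L_0(\beta)+\tau\xi$ for such $\beta$, and $v_i(\bar\beta)\le e^\xi\bar v_i$ for all $i$.

Since $\mathcal L^\star\ge\mathcal L_0(\bar\beta)$, inequality (3) gives $\mathrm{KL}(v^\star,v(\bar\beta))\le\xi$. It follows that $\mathrm{KL}(v^\star,\bar v)\le2\xi$. By Pinsker's inequality, (4) and (10),
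$$\|v^\star-\bar v\|_1\le2e^{-1/(10K\eta)}\le\tau^3e^{-1/(14K\eta)}\le\tau^34^{-N/L}.$$

**Step 3: The sublevel set.** By Proposition 3.1(b) and (e),
$$\mathcal L(0)-\mathcal L^\star\le\tau\xi+\tau\log\frac{\sum_i\omega_i}S+\frac1K\sum_k\langle\bar\beta_k,\mu_k\rangle\le\tau\Big(\xi+\frac1{100}+\frac1{1200}\Big)\le\frac\tau{50}.$$
If $\mathcal L(\beta)\le\mathcal L(0)$, then (3) yields $\|v(\beta)-v^\star\|_1\le1/5$. The anchor therefore has $v(\beta)$-mass at least $0.99-1/5-\tau^3>1/2$. ∎

### B.3 Proof of Lemma 5.1

In this proof, $\eta$ and $\tau$ denote the arbitrary parameters of the call, while $h$ stays fixed. Let $\sigma\in\Gamma_s$. By construction and Proposition 3.1(a), $h$ is constant on $\Lambda_s$, and
$$j_k(\sigma i)=\sigma j_k(i),\qquad h_{\sigma i}=h_i\qquad(i\notin\Lambda_s).\tag{14}$$

For an atom $a$ of measure $k$, define
$$\psi_a(\beta)=\sum_j[\mu_k]_j\exp\big(([\beta_k]_j-\delta\mathbf 1_{\{j\ne a\}})/\eta\big).$$
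Let $[Q_k]_{aj}$ be the $j$-th summand divided by $\psi_a$. Then
$$[\alpha_k]_i=h_i-\eta\log\psi_{j_k(i)},\qquad[P_k]_{ij}=[Q_k]_{j_k(i),\,j}.$$
The masses are fixed by $\Gamma_{s-1}$ and $\Gamma_s$, so the map $\psi$ commutes with both groups. At the query, $\psi$, $Q_k$ and $Q_kd_k$ are therefore fixed by both groups. In particular, $\psi$ and $Q_kd_k$ are constant on each cell of levels $s-1$ and $s$.

**Step 1: Vectors.** The vectors $\alpha_k$ and $P_kd_k$ are constant on $\Lambda_s$. Together with (14), this shows that $\sigma$ fixes them, and hence fixes $v$.

We have $P_k^\top x_k=Q_k^\top\tilde x_k$, where $[\tilde x_k]_a=\sum_{i:\,j_k(i)=a}[x_k]_i$. By (14), the points outside $\Lambda_s$ contribute a $\sigma$-fixed vector to $\tilde x_k$. Since $x_k$ is constant on $\Lambda_s$, the contribution of $\Lambda_s$ is constant on each cell. Thus $\sigma$ fixes $P_k^\top x_k$.

**Step 2: Derivatives.** Introduce one variable $y_a$ per atom, and put
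$$\mathcal T(y)=\sum_ie^{-h_i/\tau}\prod_ky_{j_k(i)},\qquad\phi_a=\psi_a^{\eta/(K\tau)}.$$
Then $nZ=\mathcal T\circ\phi$, and $\phi$ commutes with $\sigma$. By (14), the terms with $i\notin\Lambda_s$ sum to a $\sigma$-invariant polynomial.

Write $y^G_c$, $y^A_j$ and $y^k_j$ for the variables of $G_s$, $A_{s-1}$ and $B_{s-1}^k$. Let $\bar y^k=\frac1q\sum_ly_l^k$. Summing over the indices $l_k$ and the subsets $U$ of the prescribed parity shows that $\Lambda_s$ contributes a constant multiple of
$$\sum_{c,j}y^G_c\,y^A_j\Big[\prod_{k=2}^{K-1}(\bar y^k+y^k_j)+\chi_c\prod_{k=2}^{K-1}(\bar y^k-y^k_j)\Big],$$
where $\chi_1=1$ and $\chi_c=-1$ otherwise.

Among these variables, $\sigma$ moves only the $y_c^G$. Also $\sum_c\chi_cy_c^G=2y_1^G-\sum_cy_c^G$. Hence, for some label $c'$,
$$\mathcal T(\sigma y)-\mathcal T(y)=\text{const}\cdot(y^G_{c'}-y^G_1)\sum_jy^A_j\prod_{k=2}^{K-1}(\bar y^k-y^k_j).\tag{15}$$

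Each term of (15) has $K-1$ linear factors that vanish at $y=\phi(\beta)$. When $K=3$, the identity $\sum_j(\bar y^k-y^k_j)=0$ lets us replace $y^A_j$ by $y^A_j-y^A_1$, which gives a third vanishing factor. In all cases, (15) and its derivatives up to order $p$ vanish at $\phi(\beta)$.

By the chain rule, $Z\circ\sigma$ and $Z$ have the same value and the same derivatives up to order $p$ at $\beta$. So do $\mathcal L\circ\sigma$ and $\mathcal L$. Since $\sigma\beta=\beta$, the tensors $\nabla\mathcal L(\beta),\dots,\nabla^p\mathcal L(\beta)$ are fixed by $\sigma$.

**Step 3: Sparsified Hessians.** Let $M_{ab}$ be the $v$-mass of the points that select both $a$ and $b$. At $y=\phi(\beta)$,
$$M_{aa}=\frac{y_a\,\partial_a\mathcal T}{\mathcal T},\qquad M_{ab}=\frac{y_ay_b\,\partial_a\partial_b\mathcal T}{\mathcal T}\quad(a\ne b).$$
Since $p\ge2$, Step 2 shows that $\sigma$ fixes $M$.

Let $Q_{k,\rho}$ be $Q_k$ after thresholding and renormalization, with any emptied row left at zero. It is also fixed by $\sigma$. Write $P_{k,\rho}$ for the sparsified transport matrices. The blocks of $H_\rho$ are built from the matrices $P_{k,\rho}^\top\mathrm{diag}(v)P_{l,\rho}$ and their row sums. With $a=j_k(i^\star)$ and $b=j_l(i^\star)$, such a matrix equals
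$$Q_{k,\rho}^\top M^{kl}Q_{l,\rho}+v_{i^\star}\Big([Q_k]_{a\cdot}^\top[Q_l]_{b\cdot}-[Q_{k,\rho}]_{a\cdot}^\top[Q_{l,\rho}]_{b\cdot}\Big),$$
where $M^{kl}$ is the $(k,l)$ block of $M$. The first term is fixed by $\sigma$.

If $v$ has a unique largest entry, then all of $\Gamma_s$ fixes $i^\star$, because it fixes $v$. Every point that selects an atom of level $s$ is moved by some element of $\Gamma_s$. Thus $a$ and $b$ lie outside level $s$, and the second term is fixed as well. ∎

### B.4 Proof of Theorem 5.2

The properties of the instance follow from Section 3 and the count
$$n=1+(N+1)(K+2)q+N2^{K-3}q^K.$$

Suppose a relabeling $\sigma$ fixes the known data and all answers received so far. Values of $\mathcal L$ are scalars, so they are always fixed. By label invariance, the run on the relabeled instance has received the relabeled answers, which are the same answers. By determinism, both runs produce the same next query and estimate. Label invariance then implies that $\sigma$ fixes this query and estimate.

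The known data are fixed by $\Gamma_1,\dots,\Gamma_{N-1}$. We claim that the answers to the first $t$ calls are fixed by $\Gamma_s$ for $t+1\le s\le N-1$. This is vacuous for $t=0$. If it holds for $t$, the next query is fixed by these groups. By Lemma 5.1, its answer is fixed by $\Gamma_s$ for $t+2\le s\le N-1$. This completes the induction.

For $t\le N-2$, the estimate $\hat v^t$ is therefore fixed by $\Gamma_{t+1}$, so it is constant on each bundle of level $t+1$. Propositions 3.1(c) and 3.2 give
$$\|\hat v^t-v^\star\|_1\ge\|\hat v^t-\bar v\|_1-\|\bar v-v^\star\|_1\ge2\tau^34^{-t/L}-\tau^34^{-N/L}\ge\tau^34^{-t/L}.$$

For (i), an error of at most $\varepsilon\le\tau^4$ requires either $t\ge N-1$ or $4^{t/L}\ge\tau^3/\varepsilon\ge\varepsilon^{-1/4}$.

For (ii), we may assume $T\le N-2$. Taking $t=N-2$ gives $\tau^34^{-N/L}\le2^{T-N+2}$. Hence
$$T\ge N-2N/L-3\log_2(1/\tau)-2\ge N/2.\qquad∎$$

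### B.5 Proof of Corollary 5.3

Each warm-start or Newton iteration uses one call and finitely many values of $\mathcal L$. All operations respect relabeling, except possibly the choice of $i^\star$ in a tie. Modify SNWB to stay in place when a tie occurs, which makes it label-invariant. No iteration increases $\mathcal L$, so Proposition 3.2 shows that no tie occurs on our instance. The modification therefore does not change the run.

The iterate $\beta^t$ is computed from $t$ calls. By Section B.4, it is constant on the cells of level $t+1$ when $t\le N-2$. By (8), $v(\beta^t)$ is then constant on each bundle of that level. The estimate in Section B.4 gives (9).

For the last claim, assume $T\le N-2$. The matrices $H$ and $H_\rho$ are positive semidefinite by (2), so every Newton step has Euclidean length at most one. The halving assumption gives
$$\|\beta^T-\beta^\star\|\le1+\tfrac12\|\beta^T-\beta^\star\|,$$
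and hence $\|\beta^{N-2}-\beta^\star\|\le2^{T-N+3}$. By (9) and Proposition 4.1, $\tau^34^{-N/L}\le2^{T-N+4}/\tau$. Therefore
$$T\ge N-2N/L-4\log_2(2/\tau)\ge N/2.\qquad∎$$

### B.6 Proof of Proposition 4.1

After shifting blocks and rescaling, it suffices to differentiate along a direction $u$ with $\|u\|_\infty=|u|=1$. Denote this derivative by $\partial$, and put $R(d)=\sum_kw_kP_kd_k$. Then
$$\partial\log[P_k]_{ij}=\frac{[u_k]_j-[P_ku_k]_i}\eta,\qquad\partial\log v_i=\frac{R_i(u)-\langle v,R(u)\rangle}\tau.$$
Both are at most $2/\tau$ in absolute value. In particular, $\|\partial v\|_1\le2/\tau$.

For a fixed vector $y$ and a varying distribution $\gamma$,
$$\partial\operatorname{Var}_\gamma(y)=\sum_j(\partial\gamma_j)\big(y_j-\langle\gamma,y\rangle\big)^2.$$
It follows that $|\partial V_\eta|\le4V_\eta/\tau$, and that the variation of $v$ contributes at most $2V_\tau/\tau$ to $|\partial V_\tau|$.

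The remaining contribution is $\frac2\tau\operatorname{Cov}_v(R(d),\partial R(d))$, where
$$\partial R_i(d)=\frac1\eta\sum_kw_k\operatorname{Cov}_{[P_k]_{i\cdot}}(d_k,u_k).$$
The Cauchy–Schwarz and Jensen inequalities give $\sum_iv_i(\partial R_i(d))^2\le V_\eta/\eta$. The absolute value of this contribution is therefore at most
$$\frac2\tau\sqrt{\tau V_\tau\cdot V_\eta/\eta}\le\frac{V_\eta+V_\tau}\tau.$$
Altogether, $|\partial(d^\top Hd)|\le\frac5\tau d^\top Hd$. Integration proves the first two claims.

Finally, the optimality condition $P_k^\top v=\mu_k$ reads
$$[\beta^\star_k]_j=-\eta\log\sum_iv_i^\star\,e^{([\alpha_k]_i-[C_k]_{ij})/\eta}.$$
As the costs lie in $[0,1]$, two entries of $\beta_k^\star$ differ by at most one. ∎

### B.7 Proof of Theorem 5.4

Fix $t$, and let $g,H$ be evaluated at $\beta^t$. Write $\|d\|_H^2=d^\top Hd$ and $\mathcal M(d)=g^\top d+\frac12\|d\|_H^2$. By Proposition 4.1, the Hessian lies between $\frac12H$ and $\frac53H$ throughout the region $|\beta-\beta^t|\le\tau/10$. For $|d|\le\tau/10$, Taylor's formula gives
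$$g^\top d+\tfrac14\|d\|_H^2\le\mathcal L(\beta^t+d)-\mathcal L(\beta^t)\le g^\top d+\tfrac56\|d\|_H^2.\tag{16}$$
Optimality of $d^t$ means that, for every feasible $u$,
$$\langle g+Hd^t,u-d^t\rangle\ge0.\tag{17}$$

**Step 1: Linear convergence.** We follow the argument of [11, 14]. Taking $u=0$ in (17) gives $\|d^t\|_H^2\le-2\mathcal M(d^t)$. By (16),
$$\mathrm{gap}_{t+1}-\mathrm{gap}_t\le\mathcal M(d^t)+\tfrac13\|d^t\|_H^2\le\tfrac13\mathcal M(d^t).$$
Let $u=\frac\tau{10}(\beta^\star-\beta^t)$. Both $u$ and $u/2$ are feasible, because $|\beta^\star|,|\beta^t|\le1/2$. By (16) and convexity,
$$\mathcal M(d^t)\le\mathcal M(u/2)\le\tfrac12\big(\mathcal L(\beta^t+u)-\mathcal L(\beta^t)\big)\le-\frac\tau{20}\,\mathrm{gap}_t.$$
Thus $\mathrm{gap}_{t+1}\le(1-\tau/60)\,\mathrm{gap}_t$. The gradient has zero block sums and $\ell_1$ norm at most $2$, so $\mathrm{gap}_0\le2|\beta^\star|\le1$. This proves the linear rate.

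**Step 2: Quadratic growth.** If $|\beta|\le1/2$, then $[P_k]_{ij}\ge\mu_{\min}e^{-2/\eta}$. In $V_\eta$, keep only a block of $d$ with the largest oscillation, and only its largest and smallest entries. This gives $d^\top H(\beta)d\ge2\lambda|d|^2$. Consequently,
$$\mathrm{gap}_t\ge\lambda|\beta^t-\beta^\star|^2.\tag{18}$$

**Step 3: Quadratic convergence.** Let $t\ge T_0$, so that $\mathrm{gap}_t\le\lambda\tau^2/400$. By (18), $u=\beta^\star-\beta^t$ satisfies $|u|\le\tau/20$ and is feasible.

We have $g=-\bar Hu$, where $\bar H=\int_0^1H(\beta^t+su)\,ds$. Proposition 4.1 gives
$$-\frac{7|u|}\tau H\preceq H-\bar H\preceq\frac{7|u|}\tau H.$$
Using (17),
$$\|u-d^t\|_H^2\le\langle(H-\bar H)u,u-d^t\rangle\le\frac{7|u|}\tau\,\|u\|_H\,\|u-d^t\|_H.$$

The segments from $\beta^\star$ to $\beta^t$ and to $\beta^{t+1}$ lie in the region $|\beta-\beta^t|\le\tau/10$. Taylor's formula at $\beta^\star$ therefore gives $\mathrm{gap}_t\ge\frac14\|u\|_H^2$ and $\mathrm{gap}_{t+1}\le\|u-d^t\|_H^2$. With (18),
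$$\mathrm{gap}_{t+1}\le\frac{49|u|^2}{\tau^2}\cdot4\,\mathrm{gap}_t\le\frac{200}{\lambda\tau^2}\,\mathrm{gap}_t^2\le\frac12\,\mathrm{gap}_t.$$
Iterating yields $\mathrm{gap}_{T_0+\ell}\le\frac{\lambda\tau^2}{200}\,2^{-2^\ell}$. The bound on $\|v(\beta^{T_0+\ell})-v^\star\|_1$ follows from (3). ∎
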